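# Calibration from event probabilities alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic regression model assigns a probability to every event about its target, and each of these probabilities can be checked with a binary reliability diagram. Calibration of the model asks for more, since it conditions on the whole predicted distribution. In classification the two notions differ as soon as there are three classes. In this paper we show that for many common regression models they coincide. A model that predicts normal distributions, of any dimension, is calibrated if and only if all its event probabilities are, whatever the distribution of the data. We determine all continuous exponential families and all continuous location-scale families on the real line with this property. It holds for Laplace, gamma and Dirichlet predictions, and fails for Student-$t$, von Mises and truncated normal predictions. The proofs represent models with calibrated events as exponential moving averages of stationary processes. For scalar normal predictions, unions of three intervals are enough. Finally, if every event has calibration error at most $\varepsilon$, the worst-case calibration error of a Gaussian model with parameters in a compact set has exact order $1/\log(1/\varepsilon)$ for scalar targets and $1/\sqrt{\log(1/\varepsilon)}$ in higher dimensions.

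## 1 Introduction

Consider a model $P$ that maps a feature $X$ to a probability distribution $P_X$ for a target $Y$. Widmann et al. (2021) call it *calibrated* if

$$\mathbb P(Y\in\cdot\mid P_X)=P_X\qquad\text{almost surely.}\tag{1}$$

On arbitrary target spaces, they measure violations of (1) by drawing $Z_X\sim P_X$ and setting

$$\mathrm{CE}_{\mathcal F}=\sup_{f\in\mathcal F}\big|\mathbb E f(P_X,Y)-\mathbb E f(P_X,Z_X)\big|.$$

Their kernel calibration error (KCE) takes for $\mathcal F$ the unit ball of a reproducing kernel Hilbert space. Their main examples are models that predict normal distributions, Laplace distributions, and ensembles.

A user often needs only one number from $P_X$. From a predicted distribution of tomorrow's temperature, a farmer reads off the probability of frost, and a grid operator the probability of an unusually hot or cold day. Each user faces a reduced problem with a binary target, and is satisfied if that problem is calibrated. We ask what follows if *all* such users are satisfied.

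**Definition 1.** Model $P$ is *event calibrated* if for every Borel set $A$ of targets

$$\mathbb P\big(Y\in A\mid P_X(A)\big)=P_X(A)\qquad\text{almost surely.}\tag{2}$$

A class $\mathcal P$ of distributions is *event-determined* if, for every feature space and every law of $(X,Y)$, each event calibrated model with predictions in $\mathcal P$ is calibrated.

Clearly (1) implies (2), and for binary targets the two conditions are the same. Beyond this case, the results known to us are negative. Vaicenavicius et al. (2019, Table 1) give an uncalibrated model for three classes whose class probabilities, and hence all event probabilities, are calibrated. Gopalan et al. (2024) show that a smooth version of (2) can be audited efficiently, whereas auditing (1) needs a sample size exponential in the number of classes.

For real targets, condition (2) for half-lines is called threshold calibration (Henzi et al., 2021). Neither this condition nor its strengthening by Sahoo et al. (2021) implies (1); see the hierarchies of Gneiting & Resin (2023) and Resin et al. (2026). Gneiting & Resin remark that such hierarchies may collapse for small classes of predictions, and point to binary targets as an example (Gneiting & Ranjan, 2013).

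Our main contribution is to show that the collapse occurs for standard regression models, and to find *exactly when* it occurs. We classify the event-determined exponential families, location-scale families, and equally weighted ensembles of scalar normal distributions. Only the predictions are restricted. The conditional distribution of the target is arbitrary, and the model need not be continuous in $X$. For Gaussian models we also show that simple events suffice, and we determine the exact order of the calibration error that approximate event calibration permits. All proofs are in the appendix.

## 2 Event calibration: A general representation

Let $q(p):=\mathbb P(Y\in\cdot\mid P_X=p)$ be the true distribution of the target when the model predicts $p$. Calibration means that $q(P_X)=P_X$. Event calibration turns out to mean that the prediction equals the truth up to an exponentially distributed delay, measured in an auxiliary time variable.

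**Theorem 1.** *Assume that $P_X$ almost surely has no atoms. Model $P$ is event calibrated if and only if there is a stationary process $(\Pi_t)_{t\in\mathbb R}$ of probability distributions, with continuous paths and $\Pi_0\stackrel d=P_X$, such that almost surely*

$$\Pi_t=\int_0^\infty e^{-s}\,q(\Pi_{t-s})\,\mathrm ds\qquad\text{for all }t.\tag{3}$$

*In this case $P$ is calibrated if and only if the paths are almost surely constant.*

For example, let $X=Y$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $P_x$ be the law of $x-E$ with $E$ standard exponential. The density of $P_x$ jumps at $x$, so the prediction reveals the target and $q(P_x)=\delta_x$. Nevertheless every event is calibrated, because $\Pi_t=P_{X+t}$ satisfies (3).

The sufficiency of (3) is a continuous-time relative of a result of Mannor et al. (2007), who showed that forecasts which track recent outcomes are weakly calibrated on binary sequences. For the necessity we show that $p\mapsto q(p)-p$ is a divergence-free vector field with respect to the law of $P_X$. We then decompose it into curves, following Smirnov (1994) and Ambrosio & Trevisan (2014).

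Since $q$ is non-negative, (3) implies

$$\Pi_t\ge e^{-(t-s)}\,\Pi_s\qquad\text{for all }s\le t.\tag{4}$$

Thus the tails of the prediction cannot become lighter along a path. Stationarity then prevents them from becoming heavier. If the tails identify the prediction, the path cannot move. The next section makes this argument precise.

## 3 Event-determined classes

### 3.1 Exponential families

Let $\rho$ be a $\sigma$-finite measure without atoms, and consider the distributions

$$p_\theta(\mathrm dy)=\exp\big(\langle\theta,T(y)\rangle-\psi(\theta)\big)\,\rho(\mathrm dy),\qquad\theta\in\Theta,$$

where $\Theta\subset\mathbb R^k$ is open and non-empty. We assume that the family is minimal, i.e., $\langle u,T\rangle$ is $\rho$-almost everywhere constant only for $u=0$. Let

$$L:=\{u\in\mathbb R^k:\langle u,T\rangle\text{ is }\rho\text{-essentially bounded}\}.$$

**Theorem 2.** *The class $\{p_\theta:\theta\in\Theta\}$ is event-determined if and only if $\dim L\le1$.*

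A bounded polynomial is constant, so the non-degenerate normal distributions on $\mathbb R^d$ are event-determined for every $d$. The same holds for the gamma, beta and Dirichlet distributions. It fails for the von Mises distributions, and for the normal distributions truncated to a fixed bounded interval, however long.

### 3.2 Location-scale families

Let $\pi$ be a distribution on $\mathbb R$ without atoms, let $\xi\sim\pi$, and let $p_{\mu,\sigma}$ be the law of $\mu+\sigma\xi$. We make no further assumption on $\pi$.

**Theorem 3.** *The class $\{p_{\mu,\sigma}:\mu\in\mathbb R,\sigma>0\}$ fails to be event-determined if and only if $\pi$ has a positive, locally Lipschitz density $f$ such that, for some $K<\infty$,*

$$|(\log f)'(z)|\le\frac{K}{1+|z|}\qquad\text{for almost all }z.\tag{5}$$

Condition (5) forces $f(z)\ge f(0)(1+|z|)^{-K}$. Hence the family is event-determined whenever all moments of $\pi$ are finite, as for Laplace, logistic, Gumbel and uniform distributions. Student-$t$ distributions satisfy (5) for every number of degrees of freedom.

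### 3.3 Ensembles

In an ensemble, some members can move while others determine the tails.

**Proposition 4.** *The class of ensembles $M^{-1}\sum_{i=1}^M\mathcal N(m_i,\sigma_i^2)$ on $\mathbb R$ is event-determined if and only if $M=1$. Its subclass with $\sigma_1=\dots=\sigma_M$ is event-determined if and only if $M\le3$.*

The common variance in the second statement may depend on the feature.

## 4 Calibration tests with events

### 4.1 Choice of events

The proof of Theorem 1 uses events of unbounded complexity. For scalar Gaussian models these can be avoided.

**Theorem 5.** *A model that predicts non-degenerate normal distributions on $\mathbb R$ is calibrated if and only if (2) holds for all unions of at most three bounded intervals. It is not sufficient that (2) holds for all half-lines.*

### 4.2 Approximate calibration

With finite data, (2) can only be checked approximately. We therefore consider the largest expected calibration error of an event,

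$$\mathrm{EvCE}:=\sup_A\ \mathbb E\,\big|\mathbb P(Y\in A\mid P_X(A))-P_X(A)\big|.$$

This is $\mathrm{CE}_{\mathcal F}$ for the functions $f(p,y)=\phi(p(A))\mathbb 1_A(y)$ with $|\phi|\le1$.

Identify a non-degenerate normal distribution on $\mathbb R^d$ with its parameter $\theta=(\mu,\Sigma)$. Let $\mathrm{CE}_{\mathrm{BL}}$ be the calibration error for the Dudley metric, i.e., for the functions $f(\theta,y)$ that are bounded by one and $1$-Lipschitz. Fix a compact set $\Theta_0$ of parameters with non-empty interior. Let $\omega(\varepsilon)$ be the supremum of $\mathrm{CE}_{\mathrm{BL}}$ over all data distributions and all models with parameters in $\Theta_0$ and $\mathrm{EvCE}\le\varepsilon$.

**Theorem 6.** *As $\varepsilon\to0$,*

$$\omega(\varepsilon)\asymp\begin{cases}1/\log(1/\varepsilon)&\text{if }d=1,\\[2pt] 1/\sqrt{\log(1/\varepsilon)}&\text{if }d\ge2,\end{cases}$$

*with constants that depend only on $d$ and $\Theta_0$. The same orders hold for the KCE with any fixed Gaussian kernel in $(\theta,y)$.*

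Hence Theorem 2 is stable for Gaussian models, but with a modulus that favours kernel tests in practice. For small $\delta$ there are models with $\mathrm{KCE}\ge\delta$ and $\mathrm{EvCE}\le\varepsilon$, where $\varepsilon=e^{-c/\delta}$ if $d=1$ and $\varepsilon=e^{-c/\delta^2}$ if $d\ge2$. For every fixed $A$, the law of $(P_X(A),\mathbb 1_A(Y))$ is then within total variation distance $\varepsilon$ of the law of the calibrated pair $(P_X(A),\mathbb 1_A(Z_X))$. A level-$\alpha$ test based on $n$ such pairs has power at most $\alpha+n\varepsilon$.

In contrast, the plug-in estimator of the KCE is the norm of an average of bounded independent vectors in a Hilbert space. Its error is $O(n^{-1/2})$, so $O(\delta^{-2})$ samples detect the same models.

## 5 Alternative approaches

Instead of checking events, Knüppel et al. (2023) compare the realized value of a proper scoring rule with the value that the model expects. Our classification also applies to this approach. For bounded vector-valued $g$ and smooth convex $F$, the Bregman score

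$$S(p,y)=-F(p(g))-\langle\nabla F(p(g)),\,g(y)-p(g)\rangle,\qquad p(g):=\int g\,\mathrm dp,$$

is proper. Every smooth compactly supported function is a difference of smooth convex functions. So if $\mathbb E S(P_X,Y)=\mathbb E S(P_X,Z_X)$ for all these scores, the left-hand side of (A.2) below vanishes. This is all that the construction of (3) requires, and (3) implies event calibration. Thus in an event-determined class, proper scores detect every uncalibrated model.

For discrete targets one can use randomized events, by appending an independent uniform variable to the target. This removes the atoms, and Theorem 2 applies. With $m$ classes we have $\dim L=m-1$, which explains why binary classification is exceptional.

## 6 Conclusion

Whether calibrated events imply a calibrated model depends on the tails of the predicted distributions. We settled the question for continuous exponential families, scalar location-scale families and equally weighted Gaussian ensembles, and found the sharp quantitative form of the implication for Gaussian models.

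We do not know whether one or two intervals suffice in Theorem 5. It also remains open which families of count distributions are event-determined without randomization.

## A Theory

### A.1 General setting

The target space $\mathcal Y$ is Polish, and $\mathcal M$ is the space of its Borel probability measures with the weak topology. Classes of predictions are Borel subsets of $\mathcal M$. We fix a Borel version of $q\colon\mathcal M\to\mathcal M$, and abbreviate $P=P_X$ and $Z=Z_X$.

We use two standard facts. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). If $x$ is a real Lipschitz function and $b$ is bounded and Borel, then

$$\int_s^t b(x_u)\,\dot x_u\,\mathrm du=\int_{x_s}^{x_t}b(v)\,\mathrm dv.\tag{A.1}$$

We also use the following special case of Ambrosio & Trevisan (2014, Theorem 7.1).

**Superposition principle.** *Let $\nu$ be a Borel probability measure on $\mathbb R^{\mathbb N}$, and let $c$ be a Borel vector field with bounded coordinates. Assume that $\int\sum_{i\le m}c_i\,\partial_iF\,\mathrm d\nu=0$ for all $m$ and all $C^1_b$ functions $F$ of the first $m$ coordinates. Then there is a random curve $(x_t)_{t\in[0,1]}$ with absolutely continuous coordinates such that $x_t\sim\nu$ for every $t$ and, almost surely, $\dot x_t=c(x_t)$ for almost every $t$.*

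### A.2 The representation

**Lemma A.1.** *Assume that $P$ almost surely has no atoms. Let $g\colon\mathcal Y\to[0,1]^m$ be Borel, and let $F(x)=\int e^{i\langle\xi,x\rangle}\hat F(\xi)\,\mathrm d\xi$ belong to $C_c^\infty(\mathbb R^m)$. Then*

$$\big|\mathbb E\langle\nabla F(P(g)),\,g(Y)-P(g)\rangle\big|\le\mathrm{EvCE}\cdot\int\|\xi\|_1|\hat F(\xi)|\,\mathrm d\xi.\tag{A.2}$$

*Proof.* First let $m=1$. We replace $g$ by an event, in the spirit of the purification results of Dvoretzky et al. (1951). Take a refining sequence of finite Borel partitions $\mathcal C_n$ that separates points. If $p$ has no atoms, then $\sum_{C\in\mathcal C_n}p(C)^2$ decreases to the $p\otimes p$-measure of the diagonal, which is zero.

Let $U_C$ be uniform variables on $[0,1]$, independent of each other and of $(X,Y)$, and set

$$A_n:=\bigcup_{C\in\mathcal C_n}\{y\in C:g(y)>U_C\}.$$

Given $P$, the variable $P(A_n)$ has mean $P(g)$ and variance at most $\sum_CP(C)^2$. Hence $P(A_n)\to P(g)$ in probability. For continuous $\phi\colon[0,1]\to\mathbb C$ with $|\phi|\le1$, conditioning on the $U_C$ gives

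$$\big|\mathbb E\,\phi(P(A_n))\big(\mathbb 1_{A_n}(Y)-P(A_n)\big)\big|\le\mathrm{EvCE}.$$

Replacing $P(A_n)$ by $P(g)$ changes the expectation by $o(1)$. Since $\mathbb E(\mathbb 1_{A_n}(Y)\mid X,Y)=g(Y)$, we obtain $|\mathbb E\,\phi(P(g))(g(Y)-P(g))|\le\mathrm{EvCE}$.

For general $m$, the function $\langle\xi,g\rangle$ takes values in an interval of length $\|\xi\|_1$. After rescaling, the scalar case gives

$$\big|\mathbb E\,e^{i\langle\xi,P(g)\rangle}\langle\xi,g(Y)-P(g)\rangle\big|\le\|\xi\|_1\,\mathrm{EvCE}.$$

Integration against $\hat F$ yields (A.2). ∎

*Proof of Theorem 1.* If (3) holds and $g$ is bounded and Borel, then $t\mapsto\Pi_t(g)$ is Lipschitz and

$$\tfrac{\mathrm d}{\mathrm dt}\Pi_t(g)=q(\Pi_t)(g)-\Pi_t(g)\qquad\text{for almost all }t.\tag{A.3}$$

For $F\in C^1(\mathbb R)$, stationarity and Fubini's theorem then give

$$0=\mathbb E\big[F(\Pi_1(A))-F(\Pi_0(A))\big]=\mathbb E\,F'(P(A))\big(\mathbb 1_A(Y)-P(A)\big).$$

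Since $F'$ is an arbitrary continuous function, (2) follows.

Conversely, let $\mathrm{EvCE}=0$. Choose Borel functions $g_1,g_2,\ldots\colon\mathcal Y\to[0,1]$ such that $\iota(p):=(p(g_i))_{i}$ is injective on $\mathcal M$. Let $\nu$ be the law of $\iota(P)$. Define $c(\iota(p)):=\iota(q(p))-\iota(p)$, and $c:=0$ outside $\iota(\mathcal M)$. By Lemma A.1 the hypothesis of the superposition principle holds for $F\in C_c^\infty$. It extends to $C^1_b$ functions by approximation on $[0,1]^m$.

Let $\eta$ be the law of the resulting curve, and let $\eta_x$ be its conditional law given the starting point $x$. Both endpoints have law $\nu$, so $\eta$ is invariant for the Markov chain that moves from a curve $\gamma$ to a curve drawn from $\eta_{\gamma(1)}$. Concatenate the curves of a two-sided stationary version of this chain, and shift time by an independent uniform variable on $[0,1]$. This gives a stationary solution $(x_t)_{t\in\mathbb R}$ of $\dot x=c(x)$ with marginals $\nu$.

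By Fubini's theorem, almost every path has the form $x_t=\iota(\tilde\Pi_t)$ for almost all $t$. Its coordinates therefore lie in $[0,1]$ and solve $\dot x_t=\iota(q(\tilde\Pi_t))-x_t$. The only bounded solution of this linear equation is $\iota(\Pi_t)$, where

$$\Pi_t:=\int_0^\infty e^{-s}q(\tilde\Pi_{t-s})\,\mathrm ds.$$

Hence $\Pi_t=\iota^{-1}(x_t)$ for *every* $t$. This process is stationary, is Lipschitz in total variation, and satisfies (3).

Finally, if $q(P)=P$ almost surely, then (A.3) for the functions $g_i$ shows that the paths are constant. If the paths are constant, then (3) gives $\Pi_0=q(\Pi_0)$. ∎

### A.3 Criteria for constant paths

**Lemma A.2.** *Let $C\subset\mathbb R^k$ be a Borel convex cone containing $0$. If $\theta\stackrel d=\theta'$ and $\theta'-\theta\in C$ almost surely, then $\theta'-\theta\in C\cap(-C)$ almost surely.*

*Proof.* We use induction on the dimension of the span of $C$. If $C$ equals its span, there is nothing to prove. Otherwise some linear functional $\ell$ is non-negative on $C$ and not identically zero on $C$. The variables $\arctan\ell(\theta')\ge\arctan\ell(\theta)$ have equal means, so they are almost surely equal. Thus $\theta'-\theta$ lies in the cone $C\cap\ker\ell$, whose span has smaller dimension. ∎

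Let $(\Pi_t)$ be as in Theorem 1, with $\Pi_0\in\mathcal P$ almost surely. We call a Borel map $I\colon\mathcal P\to\mathbb R^k$ *invariant* if, for every $t$, $I(\Pi_t)=I(\Pi_0)$ almost surely. The next lemma shows that one remaining degree of freedom does not allow the paths to move.

**Lemma A.3.** *Let $I$ be invariant, let $g\colon\mathbb R^k\times\mathcal Y\to\mathbb R$ be bounded and Borel, and set $\zeta(p):=p\big(g(I(p),\cdot)\big)$. If $(I,\zeta)$ is injective on $\mathcal P$, then the model is calibrated.*

*Proof.* For almost every path, $\Pi_t\in\mathcal P$ and $I(\Pi_t)=i:=I(\Pi_0)$ for almost all $t$. Fix such a path and let $x_t:=\Pi_t(g(i,\cdot))$. By injectivity, $\Pi_t$ is a fixed Borel function of $x_t$ for almost all $t$. So (A.3) reads $\dot x_t=b(x_t)$ for a bounded Borel function $b$.

If $x_s=x_t$, then (A.1) gives $\int_s^t\dot x_u^2\,\mathrm du=0$, so $x$ is constant on $[s,t]$. A continuous function with this property is monotone. Hence the total variation of $x$ on $\mathbb R$ is at most $2\|g\|_\infty$. By stationarity,

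$$n\,\mathbb E|\zeta(\Pi_t)-\zeta(\Pi_0)|\le2\|g\|_\infty\qquad\text{for all }n\text{ and }t.$$

Thus $\zeta$ is invariant as well, and $\Pi_t=\Pi_0$ almost surely. By continuity the paths are constant. ∎

All counterexamples in Section 3 come from closed curves of predictions.

**Lemma A.4.** *Assume that $\mathcal P$ contains pairwise distinct distributions $p_t$, $t\in\mathbb R/2\pi\mathbb Z$, with positive densities $f_t$ with respect to a $\sigma$-finite measure $\rho$. Assume also that $t\mapsto\log f_t(y)$ is $K$-Lipschitz for $\rho$-almost every $y$. Then $\mathcal P$ is not event-determined.*

*Proof.* For almost every $t$, the derivative $\partial_tf_t$ exists $\rho$-almost everywhere, satisfies $|\partial_tf_t|\le Kf_t$, and has integral zero. Hence $q_t:=(f_t+K^{-1}\partial_tf_t)\rho$ is a probability measure. Let $X$ be uniform on the circle, let $Y\mid X\sim q_X$, and predict $p_X$. For every event $A$ and bounded Borel $\phi$, (A.1) gives

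$$\mathbb E\,\phi(P(A))\big(\mathbb 1_A(Y)-P(A)\big)=\frac1{2\pi K}\int_0^{2\pi}\phi(p_t(A))\,\tfrac{\mathrm d}{\mathrm dt}p_t(A)\,\mathrm dt=0.$$

So the model is event calibrated. The prediction determines $X$, and hence $q(p_t)=q_t$ for almost all $t$. Since the curve is not constant, $q_t\ne p_t$ on a set of positive measure. ∎

## B Model classes

In each sufficiency proof we fix an event calibrated model with predictions in the given class $\mathcal P$, and a process $(\Pi_t)$ from Theorem 1.

### B.1 Exponential families

*Proof of Theorem 2.* Let $C$ be the set of all $u$ for which $\langle u,T\rangle$ is essentially bounded below. It is a convex cone and a countable union of closed sets, and $C\cap(-C)=L$. For fixed $s<t$, write $\Pi_s=p_{\theta_s}$ and $\Pi_t=p_{\theta_t}$. By (4),

$$\langle\theta_t-\theta_s,T\rangle\ge\psi(\theta_t)-\psi(\theta_s)-(t-s)\qquad\rho\text{-almost everywhere}.$$

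So $\theta_t-\theta_s\in C$, and Lemma A.2 gives $\theta_t-\theta_s\in L$ almost surely. Therefore the orthogonal projection $I$ of $\theta$ onto $L^\perp$ is invariant.

If $L=\{0\}$, the paths are constant. If $L=\mathbb Ru$ with $u\neq0$, let $g$ be a bounded version of $\langle u,T\rangle$. The distribution $p_{\theta+ru}$ is defined for all real $r$. The derivative of $r\mapsto p_{\theta+ru}(g)$ is the variance of $g$, which is positive by minimality. Hence $I$ and $p_\theta(g)$ determine $\theta$, and Lemma A.3 applies.

If $L$ contains linearly independent vectors $u$ and $v$, apply Lemma A.4 to the parameters $\theta+r(u\cos t+v\sin t)$, with $\theta\in\Theta$ and small $r>0$. ∎

### B.2 Location-scale families

*Proof of Theorem 3.* If (5) holds, then $\log f((y-\mu)/\sigma)-\log\sigma$ is Lipschitz in $\theta=(\mu,\sigma)$ on compact rectangles, uniformly in $y$. Lemma A.4 applies to any circle of parameters.

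Now assume that $\pi$ has no density as in the theorem. Let $C$ be the convex cone of all $(a,b)\in\mathbb R^2$ for which there is $K<\infty$ with

$$\int(a+bz)\,g'(z)\,\pi(\mathrm dz)\ge-K\pi(g)\qquad\text{for all non-negative }g\in C_c^\infty(\mathbb R).\tag{B.1}$$

*The cone is not the whole plane.* Suppose that $C=\mathbb R^2$. Then, for some $K$, both $K\pi\pm\pi'$ and $K\pi\pm(z\pi)'$ are non-negative in the sense of distributions. So $\pi'$ is a finite measure with $|\pi'|\le K\pi$, and $\pi$ has a bounded density $f$. It follows that $f$ can be chosen Lipschitz, with $|f'|\le Kf$. By Grönwall's inequality $f$ has no zero. Moreover, $|(zf)'|\le Kf$ gives $|zf'|\le(K+1)f$. This yields (5), a contradiction. Hence $C\subset\{(a,b):\alpha a+\beta b\ge0\}$ for some $(\alpha,\beta)\ne0$.

*The parameters follow a locally Lipschitz curve.* Almost every path lies in $\mathcal P$ for almost all $t$. Then every $\Pi_s$ is a weak limit of elements of $\mathcal P$, and by (4) it has no atoms. The convergence of types theorem (Billingsley, 1995, Theorem 14.2) shows that $\Pi_s=p_{\theta_s}$ for all $s$, with $\theta_s$ continuous.

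For each $\theta$, the gradients $\nabla_\theta p_\theta(g)=\int(1,z)\,g'(\mu+\sigma z)\,\pi(\mathrm dz)$ with $g\in C_c^\infty$ span $\mathbb R^2$. Otherwise $(a+bz)\pi$ would be a constant multiple of Lebesgue measure for some $(a,b)\ne0$. A non-zero multiple is impossible because $\pi$ is finite, and zero is impossible because $\pi$ has no atoms. By the inverse function theorem, $\theta$ is locally a smooth function of two expectations $p_\theta(g_1)$ and $p_\theta(g_2)$. These are Lipschitz along the path, so $\theta_t$ is locally Lipschitz.

*One linear combination is invariant.* Let $\theta$ be differentiable at $t$. Apply $\Pi_{t+h}\ge e^{-h}\Pi_t$ to the function $y\mapsto g((y-\mu_t)/\sigma_t)$ and let $h\downarrow0$. This gives (B.1) for $(a,b)=\dot\theta_t$, with $K=\sigma_t$. Hence $I=\alpha\mu+\beta\sigma$ is non-decreasing along the path. By Lemma A.2 it is invariant.

If $\alpha=0$, then $\sigma$ is invariant, and Lemma A.3 applies with $g(i,y)=\arctan y$. Otherwise we can rescale $I$ so that $\alpha=1$. For $g(i,y)=\arctan|y-i|$ we get $\zeta(p_{\mu,\sigma})=\mathbb E\arctan(\sigma|\xi-\beta|)$. This is strictly increasing in $\sigma$, so Lemma A.3 applies again. ∎

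### B.3 Ensembles

*Proof of Proposition 4.* Finite normal mixtures are identifiable (Yakowitz & Spragins, 1968), so an ensemble determines its members up to order.

Consider a common variance $\sigma^2$ and means $m_1\le\dots\le m_M$. The log-density is $-(y-m_M)^2/(2\sigma^2)+O(1)$ as $y\to\infty$, and the same holds with $m_1$ as $y\to-\infty$. By (4), $\sigma$ almost surely does not decrease between two fixed times, so it is invariant by Lemma A.2. Given this, (4) shows that $m_M$ and $-m_1$ do not decrease, so they are invariant too. For $M\le3$ at most one mean remains, and the expectation of $\arctan y$ is strictly increasing in it. Lemma A.3 applies with $I=(\sigma,m_1,m_M)$.

For $M\ge4$, take $\sigma=1$ and the means

$$(-4,\ -2+\cos t,\ 2+\sin t,\ 4,\dots,4).$$

The standard normal density $\varphi$ satisfies $|\varphi'(y-m)|\le K(\varphi(y+4)+\varphi(y-4))$ for some $K$, all $y$, and all $|m|\le3$. Hence Lemma A.4 applies.

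With separate variances, the case $M=1$ is covered by Theorem 2. For $M\ge2$, take $M-1$ members $\mathcal N(0,16)$ and one member $\mathcal N(\cos t,(2+\sin t)^2)$. The $t$-derivative of the last density is bounded by a constant multiple of the density of $\mathcal N(0,16)$, and Lemma A.4 applies. ∎

## C Unions of intervals

*Proof of Theorem 5.* Calibration implies (2), so assume that (2) holds for all unions of at most three bounded intervals. Let $\lambda$ be the law of the predicted parameter $\theta=(\mu,\sigma)\in\Theta:=\mathbb R\times(0,\infty)$, and let $\varphi_\theta$ be the predicted density.

*Step 1: Short intervals.* Taking expectations in (2) for intervals shows that $Y\stackrel d=Z$, so $Y$ has a density. We can therefore write the laws of $(\theta,Y)$ and $(\theta,Z)$ as $\nu_y(\mathrm d\theta)\,\mathrm dy$ and $\varphi_\theta(y)\lambda(\mathrm d\theta)\,\mathrm dy$.

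Apply Lebesgue's differentiation theorem to a countable convergence-determining class of functions on $\Theta$. For all $y$ in a set $D$ of full Lebesgue measure, the measures $\nu_y$ and $\varphi_\theta(y)\lambda$ are then finite, and are the weak limits of their averages over $[y,y+h]$ as $h\downarrow0$. Let $J_y:=\nu_y-\varphi_\theta(y)\lambda$. We have to show that $J_y=0$.

Fix distinct $y_1,y_2,y_3\in D$, and let $\Psi(\theta):=(\varphi_\theta(y_i))_{i\le3}$. For $c\in(0,\infty)^3$ let $A_h:=\bigcup_i[y_i,y_i+c_ih]$. By (2),

$$h^{-1}\,\mathbb E\,e^{-P(A_h)/h}\big(\mathbb 1_{A_h}(Y)-P(A_h)\big)=0.$$

The functions $e^{-p_\theta(A_h)/h}$ are bounded by one and converge to $e^{-\langle c,\Psi(\theta)\rangle}$ locally uniformly. By weak convergence and tightness,

$$\sum_ic_i\int e^{-\langle c,\Psi\rangle}\,\mathrm dJ_{y_i}=0.$$

This identity extends analytically to $\operatorname{Re}c_i>0$, and by continuity to imaginary $c$. Fourier inversion gives

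$$\sum_i\int\partial_iF(\Psi)\,\mathrm dJ_{y_i}=0\qquad\text{for all }F\in C_c^\infty(\mathbb R^3).\tag{C.1}$$

*Step 2: A flow of parameters.* A quadratic polynomial is determined by its values at three points. Hence $(\theta,r)\mapsto e^r\Psi(\theta)$ is a diffeomorphism from $\Theta\times\mathbb R$ onto an open subset of $\mathbb R^3$. In particular, $\partial_\mu\Psi$, $\partial_\sigma\Psi$ and $\Psi$ form a basis at every $\theta$. So there are unique signed Radon measures $W^\mu,W^\sigma,W^r$ on $\Theta$ with

$$(J_{y_i})_{i\le3}=\partial_\mu\Psi\,W^\mu+\partial_\sigma\Psi\,W^\sigma+\Psi\,W^r.$$

In (C.1) take $F=\chi(\theta)\kappa(r)$, where $\chi$ and $\kappa$ are smooth with compact support. Since $\kappa(0)$ and $\kappa'(0)$ are arbitrary, we get $W^r=0$ and

$$\int\partial_\mu\chi\,\mathrm dW^\mu+\int\partial_\sigma\chi\,\mathrm dW^\sigma=0\qquad\text{for all }\chi\in C_c^\infty(\Theta).\tag{C.2}$$

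With $z=(y-\mu)/\sigma$, we have shown for $y\in\{y_1,y_2,y_3\}$ that

$$\frac{\nu_y}{\varphi_\theta(y)}=\lambda+\frac{z\,W^\mu+(z^2-1)\,W^\sigma}{\sigma}.\tag{C.3}$$

The vectors $(z_1,z_1^2-1)$ and $(z_j,z_j^2-1)$ have determinant $(z_j-z_1)(z_1z_j+1)$. Thus, for $j=2,3$, the equations for $y_1$ and $y_j$ already determine $W=(W^\mu,W^\sigma)$ on the open set $U_j:=\{\theta:z_1z_j\ne-1\}$. For any further $y\in D$, the triple $(y_1,y_j,y)$ therefore yields the same $W$ on $U_j$. Since $z_2\neq z_3$, the sets $U_2$ and $U_3$ cover $\Theta$. Hence (C.3) holds for all $y\in D$.

*Step 3: Positivity.* Let $l$, $\sigma a$ and $\sigma b$ be the densities of $\lambda$, $W^\mu$ and $W^\sigma$ with respect to $\lambda+|W|$. The left-hand side of (C.3) is non-negative. Using a countable dense subset of $D$, we find that for almost every $\theta$

$$l+az+b(z^2-1)\ge0\qquad\text{for all }z\in\mathbb R.$$

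The choices $z\to\infty$, $z=0$ and $z=\pm1$ give $0\le b\le l$ and $|a|\le l$. After renaming the densities, $W=\sigma\cdot(a,b)\,\lambda$ with $|a|\le1$ and $0\le b\le1$.

Let $\kappa\in C_c^\infty(\mathbb R)$ equal one near zero. For $\beta\in C_c^\infty(\mathbb R)$, insert $\chi=\kappa(\mu/n)\beta(\log\sigma)$ in (C.2) and let $n\to\infty$. This gives $\int b\,\beta'(\log\sigma)\,\mathrm d\lambda=0$. Taking $\beta(x)=\kappa(x/n)\arctan x$ and letting $n\to\infty$ again, we obtain $\int b/(1+\log^2\sigma)\,\mathrm d\lambda=0$. So $b=0$.

Finally, for $\chi_0\in C_c^\infty(\Theta)$ insert $\chi=\kappa(\mu/n)\int_{-\infty}^\mu\chi_0(s,\sigma)\,\mathrm ds$. The limit is $\int\sigma a\chi_0\,\mathrm d\lambda=0$, so $a=0$. Thus $J_y=0$ for all $y\in D$, and the model is calibrated.

*Half-lines are not sufficient.* Let $X=(\mu,\sigma)$ be uniform on $[-3,3]\times[1,2]$, and predict $\mathcal N(\mu,\sigma^2)$. Let $\kappa\ne0$ be smooth with support in $[-1,1]$, and let $\Phi$ be the standard normal distribution function. For small $\delta>0$,

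$$\mathbb P(Y\le t\mid X):=\Phi(z)+\delta\,\kappa(t)\kappa(z)\,\frac{2\sigma-3}{\sigma},\qquad z=\frac{t-\mu}{\sigma},$$

is a distribution function in $t$. The model is not calibrated.

For $|t|>1$ the perturbation vanishes. For $|t|\le1$, the pair $(z,\sigma)$ has density $\sigma/6$ on $[-1,1]\times[1,2]$. Since $\int_1^2(2\sigma-3)\,\mathrm d\sigma=0$, the perturbation has conditional mean zero given $z$. Conditioning on $z$ is the same as conditioning on $P((-\infty,t])=\Phi(z)$, so (2) holds for all half-lines. ∎

## D Approximate calibration

We prove Theorem 6. Let $\Theta\subset\mathbb R^k$ be the set of all parameters $(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $\varphi_\theta$ be the density of $p_\theta$. Throughout, $\varepsilon$ is sufficiently small, and $c,C>0$ denote constants that depend only on $d$ and $\Theta_0$.

### D.1 Upper bound

Let the predicted parameter $\theta$ lie in $\Theta_0$, and let $\mathrm{EvCE}\le\varepsilon$. Fix a compact convex neighbourhood $\Theta_1\subset\Theta$ of $\Theta_0$. The map $\theta\mapsto\varphi_\theta\in L^1(\mathbb R^d)$ is smooth, so each of its derivatives is bounded on $\Theta_1$.

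*Step 1: An approximate flow of parameters.* There are a Borel map $u\colon\mathbb R^d\to[0,1]^m$ and $R\in C_c^\infty(\mathbb R^m;\mathbb R^k)$ with $R(p_\theta(u))=\theta$ on $\Theta_0$. Indeed, let $u$ consist of the functions $(1+\cos\langle\xi,y\rangle)/2$ and $(1+\sin\langle\xi,y\rangle)/2$ for $\xi=\gamma(e_i+e_j)$, $i\le j$. Choose $\gamma>0$ so small that $|\langle\xi,\mu\rangle|<\pi/2$ on $\Theta_0$. The principal logarithm of the characteristic function then recovers all $\langle\xi,\mu\rangle$ and $\xi^{\mathsf T}\Sigma\xi$, and $\theta$ is a linear function of these.

Define the bounded random vector

$$W=(W^\mu,W^\Sigma):=DR(P(u))\,\big(u(Y)-P(u)\big).$$

Let $N:=m+3$, and let $\|\cdot\|_N$ be the $C^N$ norm on a fixed ball that contains $\Theta_1$ and the range of $R$. Lemma A.1 only evaluates $\nabla F$ on the unit cube, so we may multiply any smooth $F$ by a fixed cutoff. In dimension at most $m+1$, the integral in (A.2) is then bounded by a constant times the $C^N$ norm of the product. With $F=\chi\circ R$ we get, for all smooth $\chi$,

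$$|\mathbb E\langle\nabla\chi(\theta),W\rangle|\le C\varepsilon\|\chi\|_N.\tag{D.1}$$

Next let $\chi$ have support in the interior of $\Theta_1$, and let $g\colon\mathbb R^d\to[0,1]$ be Borel. Apply Lemma A.1 to the map $(u,g)$ and the function $F(x,s)=\chi(R(x))\,(s-p_{R(x)}(g))$. The second factor vanishes at $(P(u),P(g))$. Hence, uniformly in $g$,

$$\big|\mathbb E\,\chi(\theta)\big(g(Y)-p_\theta(g)-\langle\nabla_\theta p_\theta(g),W\rangle\big)\big|\le C\varepsilon\|\chi\|_N.\tag{D.2}$$

*Step 2: Localization.* Let $h:=\varepsilon^{1/(N+k+1)}$. Take a smooth partition of unity on $\Theta_0$ with at most $Ch^{-k}$ functions $\chi_j\ge0$. We choose it so that $\chi_j$ is supported within distance $Ch$ of a point $\theta_j=(\mu_j,\Sigma_j)\in\Theta_0$, and $\|\chi_j\|_N\le Ch^{-N}$. Set

$$\lambda_j:=\mathbb E\chi_j(\theta),\qquad w_j:=\mathbb E\chi_j(\theta)W,\qquad\nu_j:=\mathbb E\chi_j(\theta)\delta_Y.$$

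Then $\sum_j\lambda_j=1$, $|w_j|\le C\lambda_j$ and $\nu_j\ge0$. Let $\tilde\nu_j$ be the signed measure with density $\lambda_j\varphi_{\theta_j}+\langle w_j,\nabla_\theta\varphi_{\theta_j}\rangle$. By (D.2),

$$\tau_j:=\|\nu_j-\tilde\nu_j\|_{\mathrm{TV}}\le C(h\lambda_j+\varepsilon h^{-N}),\qquad\text{so that}\qquad\sum_j\tau_j\le Ch.\tag{D.3}$$

*Step 3: Positivity in the tails.* In the coordinates $y=\mu_j+\Sigma_j^{1/2}z$, the density of $\tilde\nu_j$ is the standard normal density multiplied by the polynomial

$$\lambda_j-\operatorname{tr}B_j+\langle a_j,z\rangle+z^{\mathsf T}B_jz,$$

where $a_j=\Sigma_j^{-1/2}w_j^\mu$ and $B_j=\frac12\Sigma_j^{-1/2}w_j^\Sigma\Sigma_j^{-1/2}$. Since $\nu_j\ge0$, the negative part of $\tilde\nu_j$ has mass at most $\tau_j$.

Let $r:=\sqrt{2\log(1/h)}-1$, so that $r^2\asymp\log(1/\varepsilon)$. On the unit ball around a point $z$ with $|z|=r$, the standard normal density is at least $ch$. The Lebesgue average of the polynomial over this ball is therefore at least $-C\tau_j/h$. This average equals $\langle a_j,z\rangle+z^{\mathsf T}B_jz+O(\lambda_j)$. Hence

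$$\langle a_j,z\rangle+z^{\mathsf T}B_jz\ge-\eta_j\qquad\text{for all }|z|=r,$$

where $\eta_j:=C(\lambda_j+\tau_j/h)$ satisfies $\sum_j\eta_j\le C$. Adding the inequalities for $z$ and $-z$ gives $B_j\succeq-\eta_jr^{-2}\mathbf I$. Choosing $z$ opposite to $a_j$ gives $|a_j|\le\eta_j/r+r\|B_j\|$.

The first of these bounds implies $\|w_j^\Sigma\|\le\operatorname{tr}w_j^\Sigma+C\eta_jr^{-2}$. By (D.1) with $\chi(\theta)=\operatorname{tr}\Sigma$, we have $|\sum_j\operatorname{tr}w_j^\Sigma|\le C\varepsilon$. Summing over $j$, we conclude that

$$\sum_j\|w_j^\Sigma\|\le Cr^{-2}\qquad\text{and}\qquad\sum_j|w_j^\mu|\le Cr^{-1}.\tag{D.4}$$

*Step 4: The calibration error.* Let $f$ be bounded by one and $1$-Lipschitz. The function

$$G(\theta)=(G^\mu,G^\Sigma)(\theta):=\int f(\theta,y)\nabla_\theta\varphi_\theta(y)\,\mathrm dy$$

is bounded by $C$ and $C$-Lipschitz on $\Theta_1$. By (D.3),

$$\begin{aligned}\mathbb Ef(\theta,Y)-\mathbb Ef(\theta,Z)&=\sum_j(\nu_j-\lambda_jp_{\theta_j})\big(f(\theta_j,\cdot)\big)+O(h)\\&=\sum_j\langle G(\theta_j),w_j\rangle+O(h).\end{aligned}\tag{D.5}$$

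By (D.4) this is $O(1/r)$, which is the claim for $d\ge2$.

For $d=1$ we improve the bound on the contribution of the means. Extend $G^\mu$ to a bounded Lipschitz function on $\mathbb R^2$, and mollify it at scale $\sqrt h$ to obtain $\tilde G$. Let $\chi(\mu,\Sigma):=\int_0^\mu\tilde G(s,\Sigma)\,\mathrm ds$. On $\Theta_1$ we have $|\partial_\mu\chi-G^\mu|\le C\sqrt h$ and $|\partial_\Sigma\chi|\le C$, and $\nabla\chi$ is $Ch^{-1/2}$-Lipschitz. Moreover, $\|\chi\|_N\le Ch^{-N/2}$. So (D.1) gives $\sum_j\langle\nabla\chi(\theta_j),w_j\rangle=O(\sqrt h)$, and therefore

$$\Big|\sum_jG^\mu(\theta_j)\,w_j^\mu\Big|\le C\sum_j|w_j^\Sigma|+C\sqrt h\le Cr^{-2}.$$

Hence (D.5) is $O(r^{-2})$, as claimed.

The functions in the unit ball of a Gaussian kernel are uniformly bounded and uniformly Lipschitz. So both upper bounds also hold for the KCE.

### D.2 Lower bound

Let $\theta_t$, $t\in\mathbb R/2\pi\mathbb Z$, be a circle in the interior of $\Theta_0$. If $d=1$, set $\beta=2$. If $d\ge2$, choose the circle so that only the first two coordinates of the mean vary, and set $\beta=1$. The function $s_t:=\partial_t\log\varphi_{\theta_t}$ has mean zero under $p_{\theta_t}$ and satisfies $|s_t(y)|\le C(1+|y|)^\beta$.

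For $\delta\in(0,1)$, let $\tilde s_t$ be the truncated function $s_t\mathbb 1\{|s_t|\le1/(2\delta)\}$ minus its mean under $p_{\theta_t}$. Then $|\tilde s_t|\le1/\delta$, so $q_t:=(1+\delta\tilde s_t)p_{\theta_t}$ is a probability measure. Gaussian tail bounds give

$$\tau:=\sup_t\int|\tilde s_t-s_t|\,\mathrm dp_{\theta_t}\le C\exp(-c\,\delta^{-2/\beta}).$$

Let $X$ be uniform on the circle, let $Y\mid X\sim q_X$, and predict $p_{\theta_X}$. For every event $A$,

$$\big|q_t(A)-p_{\theta_t}(A)-\delta\tfrac{\mathrm d}{\mathrm dt}p_{\theta_t}(A)\big|\le\delta\tau.$$

By (A.1), the derivative integrates to zero over the circle against every bounded Borel function of $p_{\theta_t}(A)$. Hence $\mathrm{EvCE}\le\delta\tau$. This is at most $\varepsilon$ if $\delta=c'(\log(1/\varepsilon))^{-\beta/2}$ with a sufficiently small constant $c'>0$.

The laws of $(\theta,Y)$ and $(\theta,Z)$ differ by $\delta\Delta$, up to an error of at most $\delta\tau$ in total variation norm, where

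$$\Delta(f):=\frac1{2\pi}\int_0^{2\pi}\!\!\int f(\theta_t,y)\,s_t(y)\,p_{\theta_t}(\mathrm dy)\,\mathrm dt.$$

The signed measure $\Delta$ does not depend on $\delta$ and has total mass zero. It is non-zero because $t\mapsto\theta_t$ is injective and $s_t\neq0$. Therefore some function $f$ that is bounded by one and $1$-Lipschitz has $\Delta(f)>0$. Since Gaussian kernels are characteristic, some function in the unit ball of the kernel has this property too. As $\tau\to0$, both calibration errors are at least a constant multiple of $\delta\asymp(\log(1/\varepsilon))^{-\beta/2}$. ∎
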